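\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\AN}{\mathcal{AN}}
\newcommand{\matX}{\mathbb{X}}
\newcommand{\matG}{\mathbb{G}}
\newcommand{\bfbeta}{\bm\beta}
\newcommand{\bhbeta}{\widehat{\bm\beta}}
\newcommand{\MSPE}{\widehat{MSPE}}

\begin{document}

\begin{center}
\begin{minipage}{.85\textwidth}
\centering\LARGE
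An Elementary Proof of Consistency for Extreme Learning Machines and Regression under Non-Stationarity and Dependence
\end{minipage}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Steland's consistency theorem for least squares and extreme learning machines with non-stationary spatial-temporal errors is given a short, self-contained proof, and so is the accompanying theorem on asymptotic normality. The error process is restarted by deleting its past innovations, and the effect of a restart is bounded by the Cauchy--Schwarz inequality. One restart gives consistency. Equally spaced restarts reduce asymptotic normality to Lyapunov's theorem for independent variables. Mixing coefficients, martingales and limit theorems for dependent variables are not used. Consistency is obtained under second moments, without densities and with a slower decay of the coefficients, and both theorems allow for $p=o(T)$ regressors, where $T$ is the sample size.
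\end{abstract}

\textit{Keywords:} Asymptotic normality, blocking, consistency, extreme learning machine, least squares, non-stationary time series, ridge regression

\section{Introduction}

A vehicle or a wearable device that learns from its own sensors sees a different part of its environment at each time point. The errors in its training data are therefore serially dependent, and their distribution changes along the route. If the device has little computing power, a neural network with random hidden weights, \cite{Schmidt1992}, also called an extreme learning machine (ELM), \cite{Huang2006}, is a natural choice, because training it amounts to a linear regression on $p$ random features.

Steland \cite{Steland2020} modeled such errors by Lipschitz functions of spatially weighted linear processes. His main result, \cite[Th.~4.1]{Steland2020}, is that the least squares estimator based on $T$ observations is consistent at the rate $\sqrt{p/T}$. He also established asymptotic normality for fixed $p$, \cite[Th.~4.4]{Steland2020}. The proofs interlace the innovations to form a scalar linear process, bound its strong mixing coefficients by a theorem of Gorodetskii \cite{Gorodetskii1977}, and then apply a moment inequality for mixing sequences, \cite{Doukhan1994}, and a central limit theorem (CLT) for mixing random fields, \cite{Bolthausen1982,Guyon1995}. The purpose of this paper is to prove both theorems from first principles and under weaker assumptions. Their printed statements need two small corrections, one to a constant and one to a non-degeneracy condition, see Remarks~\ref{RemConst} and~\ref{RemDeg}.

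The method is to set all innovations up to some time $k$ equal to zero. The restarted errors are independent of the past, and their $L_2$-distances from the true errors have a bounded sum. This controls the variance of every weighted sum of errors, which is all that consistency requires. If the process is restarted every $b$ steps, the block sums become exactly independent. The correlation between the approximation error of one block and those of \emph{all} later blocks is then controlled by a single restart, namely the next one. Thus the total mean square error is of relative order $1/b$. Since $b$ may grow arbitrarily slowly, the crudest moment bound for a block verifies Lyapunov's condition.

Several ingredients are known. Approximation by functions of finitely many innovations goes back to \cite{Ibragimov1962} and \cite[Sec.~21]{Billingsley1968}. Our covariance estimate is a non-stationary version of the argument in \cite[Lemma~4.1]{HK2010}, and the passage from moment bounds to the estimator is that of \cite{Steland2020}, without the comparison with a limiting Gram matrix. The usual alternative to mixing is the physical dependence measure of \cite{Wu2005}, applied to regression in \cite{WuWu2016}. In that approach, and under the related condition of Hannan, moments of weighted sums are bounded by a martingale decomposition, and normality follows from an $m$-dependent approximation and a CLT for $m$-dependent arrays, see \cite{EVW2013,KVW2016} for stationary fields. The closest earlier blocking argument is \cite[Prop.~5.7]{MS2023}, where adjacent blocks of a non-stationary series are decoupled and the error is bounded by a martingale construction. These methods tolerate slower decay of the dependence than ours, but the model of \cite{Steland2020} does not call for this. What is added here is a direct estimate of the blocking error, Lemma~\ref{LemBlock}, so that one elementary covariance bound replaces all of the above tools in both theorems.

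Section~\ref{SecSetup} fixes the learning problem and Section~\ref{SecModel} the error model and the assumptions. The results are stated and compared with those of \cite{Steland2020} in Section~\ref{SecResults}. Section~\ref{SecProofs} contains the proofs.

\section{Problem setup and extreme learning machines}
\label{SecSetup}

Least squares treats the coordinates of a $d$-dimensional response separately. We therefore fix a coordinate $\nu\in\{1,\dots,d\}$, mostly omit it from the notation, and consider
\[
 Y_t=\bm x_t^\top\bfbeta+\epsilon_t,\qquad t=1,\dots,T,
\]
with $\bm x_t,\bfbeta\in\R^p$, where $p$ may depend on $T$. As in \cite{Steland2020}, $\PP$ and $\EE$ are conditional on the regressors, which are thus treated as constants. Put $\matX_T=(\bm x_1,\dots,\bm x_T)^\top$, $\bm Y=(Y_1,\dots,Y_T)^\top$ and $\matG_T=T^{-1}\matX_T^\top\matX_T$. If $\matG_T$ is invertible, the least squares estimator satisfies
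\begin{equation}
\label{Repr}
 \sqrt T(\bhbeta_T-\bfbeta)=\matG_T^{-1}\bm W_T,
 \qquad \bm W_T=\frac1{\sqrt T}\sum_{t=1}^T\bm x_t\epsilon_t .
\end{equation}
Its sample prediction error is $\MSPE_T=T^{-1}\|\matX_T(\bhbeta_T-\bfbeta)\|_2^2$. The ridge estimator with parameter $\lambda_T\ge0$ is $\bhbeta_T^{(R)}=(\matX_T^\top\matX_T+\lambda_T\mathbb I)^{-1}\matX_T^\top\bm Y$. Here $\|\cdot\|_2$ is the Euclidean norm of a vector or the spectral norm of a matrix. We also write $\|\bm a\|_\infty=\max_t|a_t|$ and $\|Z\|_{L_q}=(\EE\|Z\|_2^q)^{1/q}$.

In an ELM with $n\ge1$ hidden layers the regressors $\bm x_t=\bm x_t^{(n)}$ are computed from inputs $\bm x_t^{(0)}=\bm z_t$ by
\begin{equation}
\label{ELM}
 \bm x_t^{(i)}=g_i\bigl(\bm b_i+\mathbb W^{(i)}\bm x_t^{(i-1)}\bigr),\qquad i=1,\dots,n,
\end{equation}
with activation functions $g_i$ and random weights $\bm b_i,\mathbb W^{(i)}$. As in \cite{Steland2020}, inputs and weights are independent of the noise.

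\section{Model and assumptions}
\label{SecModel}

\subsection{Non-stationary model}

The model of \cite{Steland2020} is built from $d$-variate linear processes
\[
 \bm F_t^{(\ell)}=\sum_{j\ge0}\mathbb C_j^{(\ell)}\bm\varepsilon_{t-j}^{(\ell)},\qquad \ell=0,\dots,L .
\]
The index $\ell=0$ refers to idiosyncratic noise and the others to factors placed at fixed sites. An object at position $\bm s_t$ is exposed to
\[
 \bm U_t=\bm F_t^{(0)}+\sum_{\ell=1}^L\omega_\ell(\bm s_t)\operatorname{diag}(\phi_{1\ell},\dots,\phi_{d\ell})\,\bm F_t^{(\ell)},
\]
with fixed loadings $\phi_{i\ell}$ and distance weights $\omega_\ell(\bm s_t)\in[0,1]$. The error $\epsilon_t$ is a centered function of $\bm U_t,\dots,\bm U_{t-m}$. The numbers $d$, $L$ and $m$ are fixed.

Stack $\bm U_t,\dots,\bm U_{t-m}$ into a vector $\bm V_t$ and $\bm\varepsilon_t^{(0)},\dots,\bm\varepsilon_t^{(L)}$ into a vector $\bm\xi_t$. Then
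\begin{equation}
\label{Model}
 \epsilon_t=H(\bm V_t)-\EE H(\bm V_t),\qquad
 \bm V_t=\sum_{j\ge0}\mathbb A_{tj}\,\bm\xi_{t-j},
\end{equation}
for a real function $H$ and non-random matrices $\mathbb A_{tj}$. Each block of $\mathbb A_{tj}$ is zero or a uniformly bounded diagonal matrix times some $\mathbb C_{j-i}^{(\ell)}$ with $0\le i\le m$. Hence, for a constant $C$,
\begin{equation}
\label{Coeff}
 c_j:=\sup_t\|\mathbb A_{tj}\|_2\le C\max_{0\le\ell\le L}\ \max_{0\le i\le\min(m,j)}\|\mathbb C_{j-i}^{(\ell)}\|_2 .
\end{equation}
The proofs use only the form (\ref{Model}).

\subsection{Assumptions on the errors}

We assume that
\begin{gather}
\label{AssInn}
 \text{the $\bm\xi_t$, $t\in\Z$, are independent and }\ \sigma:=\sup_t\|\bm\xi_t\|_{L_2}<\infty,\\
\label{AssLip}
 |H(\bm u)-H(\bm v)|\le L_H\|\bm u-\bm v\|_2\quad\text{for all }\bm u,\bm v,\\
\label{AssDecay}
 \sum_{j\ge0}(j+1)c_j<\infty .
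\end{gather}
The series in (\ref{Model}) then converges absolutely in $L_2$. Our variance bounds are expressed through the constant
\[
 R=L_H\,\sigma\sum_{j\ge0}(j+1)c_j .
\]
For asymptotic normality we also require, for some $\delta>0$,
\begin{equation}
\label{AssMom}
 \sup_t\|\bm\xi_t\|_{L_{2+\delta}}<\infty .
\end{equation}

These conditions follow from those of \cite[Sec.~3.2]{Steland2020}, which we read, as the proofs given there do, as including $\ell=0$. Independence, the Lipschitz property and (\ref{AssMom}) are assumed there. The decay condition imposed there gives $c_j=O(j^{-7/2-\theta})$ with $\theta>0$ by (\ref{Coeff}), whereas $c_j=O(j^{-2-\theta})$ suffices for (\ref{AssDecay}). The assumptions on the densities of the innovations and the lower bounds on their variances are dropped. In particular, we allow for autoregressions with Bernoulli innovations, which need not be strongly mixing, \cite{Andrews1984}.

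\subsection{Assumptions on the regressors}

Let $\Gamma_T=\Cov(\bm W_T)$. Each result uses some of the following conditions, in which $\kappa$ and $B$ do not depend on $T$ or $p$:
\begin{gather}
\label{AssMin}
 \lambda_{\min}(\matG_T)\ge\kappa>0,\\
\label{AssBdd}
 |x_{tj}|\le B\quad\text{for all }t,j,\\
\label{AssGamma}
 \lambda_{\max}(\matG_T)=O(1)\quad\text{and}\quad\liminf_{T\to\infty}\lambda_{\min}(\Gamma_T)>0 .
\end{gather}
All three are among the assumptions of \cite[Sec.~3.3]{Steland2020}, and (\ref{AssGamma}) is needed only for asymptotic normality. The further assumption made there, that $\|\matG_T-\Sigma_{\bm x}\|_2\le Cp^\eta/\sqrt T$ for a positive definite $\Sigma_{\bm x}$ and some $\eta\ge0$, plays no role for consistency.

\section{Asymptotic results}
\label{SecResults}

\subsection{Least squares}

The first part of the consistency theorem does not refer to a particular error model. It uses the growth of sum moment condition of \cite{Steland2020}: for some $C_\nu<\infty$ and $\gamma'\ge2$,
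\begin{equation}
\label{SumMom}
 \EE\Bigl|\sum_{t=1}^Nx_{tj}\epsilon_t\Bigr|^\gamma\le C_\nu N^{\gamma/2}
 \qquad\text{for all $j$, $N$ and }2\le\gamma\le\gamma' .
\end{equation}

\begin{theorem}[Consistency]
\label{ThCons}
Suppose that (\ref{AssMin}) holds.
\begin{itemize}
\item[(i)] Under (\ref{SumMom}) we have, for $2\le\gamma\le\gamma'$ and $z>0$,
\[
 z^\gamma\,\PP\bigl(\|\bhbeta_T-\bfbeta\|_2>z\bigr)
 \le\EE\|\bhbeta_T-\bfbeta\|_2^\gamma
 \le\frac{C_\nu}{\kappa^\gamma}\Bigl(\frac pT\Bigr)^{\gamma/2}.
\]
Thus $\|\bhbeta_T-\bfbeta\|_2=O_\PP(\sqrt{p/T})$, and $\bhbeta_T$ is consistent in probability and in mean square if $p=o(T)$.
\item[(ii)] Let the errors (\ref{Model}) satisfy (\ref{AssInn})--(\ref{AssDecay}). Under (\ref{AssBdd}), condition (\ref{SumMom}) holds with $\gamma'=2$ and $C_\nu=B^2R^2$, so that (i) applies. Even without (\ref{AssBdd}),
\begin{equation}
\label{Pred}
 \kappa\,\EE\|\bhbeta_T-\bfbeta\|_2^2\le\EE\,\MSPE_T\le R^2\,\frac pT .
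\end{equation}
\item[(iii)] For an ELM (\ref{ELM}) of any depth with errors as in (ii), the assertions of (ii) hold conditionally on the inputs and weights. They also hold unconditionally if the respective assumptions on the regressors are satisfied almost surely with non-random $\kappa$ and $B$.
\end{itemize}
\end{theorem}

The three parts correspond to those of \cite[Th.~4.1]{Steland2020}. There, (i) requires $p^{\max(1,2\eta)}=o(T)$, and (ii) and (iii) also require fourth moments, regular densities and coefficients of order $j^{-5-\delta'}$ with $\delta'>0$. Part (ii) moreover contains \cite[Th.~4.2 and Th.~4.3]{Steland2020}, which are proved there by two exponential inequalities, since the growth conditions of both theorems imply $p=o(T)$.

\begin{remark}
\label{RemConst}
The mean square bound in \cite[Th.~4.1~(i)]{Steland2020} is printed as $(Cp^\eta/\sqrt T+\kappa)\,C_\nu\,p/T$, where $\kappa=\inf_T\lambda_{\min}(\matG_T)$. For $\kappa\ge1$ this follows from (i). For $\kappa<1$ the first factor has to be replaced by $\kappa^{-2}$. Indeed, take $p=1$, $x_t=\sqrt\kappa$ and independent standard normal errors. Then (\ref{SumMom}) holds with $\gamma'=2$ and $C_\nu=\kappa$. The mean square error is $1/(\kappa T)$, which equals the bound in (i) and exceeds the printed one for large $T$.
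\end{remark}

For random vectors $\bm Z_T$ in $\R^p$ we write $\bm Z_T\sim\AN(\bm0,\Omega_T)$ if
\[
 \frac{\bm u_T^\top\bm Z_T}{(\bm u_T^\top\Omega_T\bm u_T)^{1/2}}\stackrel d\to\calN(0,1)
\]
for every sequence of non-random vectors $\bm u_T\in\R^p\setminus\{\bm0\}$. The following result is \cite[Th.~4.4]{Steland2020} when $p$ and $\bm u_T$ are fixed.

\begin{theorem}[Asymptotic Normality]
\label{ThNorm}
Let the errors (\ref{Model}) satisfy (\ref{AssInn})--(\ref{AssMom}).
\begin{itemize}
\item[(i)] If $v_T^2=\Var(T^{-1/2}\sum_{t=1}^T\epsilon_t)$ satisfies $\liminf_Tv_T^2>0$, then $(Tv_T^2)^{-1/2}\sum_{t=1}^T\epsilon_t\stackrel d\to\calN(0,1)$. If $v_T^2$ converges, it may be replaced by its limit.
\item[(ii)] If (\ref{AssBdd}) and (\ref{AssGamma}) hold and $p=o(T)$, then $\bm W_T\sim\AN(\bm0,\Gamma_T)$.
\item[(iii)] If (\ref{AssMin})--(\ref{AssGamma}) hold and $p=o(T)$, then
\[
 \sqrt T(\bhbeta_T-\bfbeta)\sim\AN\bigl(\bm0,\matG_T^{-1}\Gamma_T\matG_T^{-1}\bigr).
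\]
If also $\|\matG_T-\Sigma_{\bm x}\|_2\to0$, the covariance matrix may be replaced by $\Sigma_{\bm x}^{-1}\Gamma_T\Sigma_{\bm x}^{-1}$.
\end{itemize}
\end{theorem}

\begin{remark}
\label{RemDeg}
In \cite[Th.~4.4]{Steland2020} the positivity of the limiting variance in (i) is not assumed when the nonlinearity is the identity. The lower bound on $\Gamma_T$ is listed only in (iii), although the proof of (ii) uses it. Neither condition can be omitted. Take $d=p=1$, $m=0$, $x_t=1$, $H=\operatorname{id}$, zero loadings and $\epsilon_t=\varepsilon_t^{(0)}-\varepsilon_{t-1}^{(0)}$, with independent innovations uniform on $[-1,1]$. All assumptions of \cite{Steland2020} on the errors hold, but $\sum_{t=1}^T\epsilon_t=\varepsilon_T^{(0)}-\varepsilon_0^{(0)}$ has the same triangular law for every $T$.
\end{remark}

\subsection{Ridge regression}

Both theorems extend to the ridge estimator, whose parameter may depend on the data in any way.

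\begin{corollary}
\label{CorRidge}
Suppose that (\ref{AssInn})--(\ref{AssDecay}) and (\ref{AssMin}) hold, $p=o(T)$ and $\|\bfbeta\|_2=O(1)$. If $\lambda_T=o_\PP(T)$, then $\|\bhbeta_T^{(R)}-\bfbeta\|_2=o_\PP(1)$. If $\lambda_T=o_\PP(\sqrt T)$, then Theorem~\ref{ThNorm}~(iii) holds, under its assumptions, for $\bhbeta_T^{(R)}$ as well.
\end{corollary}

The second assertion contains \cite[Th.~4.7]{Steland2020}, where $\lambda_T\to0$ in mean square.

\section{Proofs}
\label{SecProofs}

For integers $k\le t$ define the error at time $t$ after a \emph{restart at time $k$} by
\[
 \epsilon_{t|k}=H(\bm V_{t|k})-\EE H(\bm V_{t|k}),\qquad
 \bm V_{t|k}=\sum_{0\le j<t-k}\mathbb A_{tj}\,\bm\xi_{t-j}.
\]
It is a centered function of $\bm\xi_{k+1},\dots,\bm\xi_t$ and hence independent of $\calF_k=\sigma(\bm\xi_i:i\le k)$. Put $r_h=L_H\sigma\sum_{j\ge h}c_j$, so that $\sum_{h\ge0}r_h=R$. Centering does not increase the $L_2$-norm, so (\ref{AssLip}) and the triangle inequality give
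\begin{equation}
\label{Restart}
 \|\epsilon_t-\epsilon_{t|k}\|_{L_2}\le L_H\|\bm V_t-\bm V_{t|k}\|_{L_2}\le r_{t-k}.
\end{equation}
For every square integrable, $\calF_k$-measurable $Z$ and every $t\ge k$, independence and the Cauchy--Schwarz inequality now yield
\begin{equation}
\label{Key}
 |\EE(Z\epsilon_t)|=\bigl|\EE\bigl(Z(\epsilon_t-\epsilon_{t|k})\bigr)\bigr|\le\|Z\|_{L_2}\,r_{t-k}.
\end{equation}

\begin{lemma}
\label{LemVar}
Under (\ref{AssInn})--(\ref{AssDecay}), $\EE(\sum_{t=1}^Na_t\epsilon_t)^2\le R^2\|\bm a\|_2^2$ for all $N\in\N$ and $\bm a\in\R^N$.
\end{lemma}

\begin{proof}
Since $\epsilon_{k|k}=0$, (\ref{Restart}) gives $\|\epsilon_k\|_{L_2}\le r_0$. By (\ref{Key}), $|\EE(\epsilon_k\epsilon_t)|\le r_0r_{|t-k|}$, and therefore
\[
 \EE\Bigl(\sum_ta_t\epsilon_t\Bigr)^2
 \le r_0\sum_{k,t}\frac{a_k^2+a_t^2}2\,r_{|t-k|}
 \le r_0(2R-r_0)\|\bm a\|_2^2\le R^2\|\bm a\|_2^2 . \qedhere
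\]
\end{proof}

\subsection{Proof of Theorem~\ref{ThCons}}

(i) By (\ref{Repr}), (\ref{AssMin}), Jensen's inequality and (\ref{SumMom}),
\[
 \EE\|\bhbeta_T-\bfbeta\|_2^\gamma
 \le\frac{p^{\gamma/2-1}}{(\kappa T)^\gamma}\sum_{j=1}^p\EE\Bigl|\sum_{t=1}^Tx_{tj}\epsilon_t\Bigr|^\gamma
 \le\frac{C_\nu}{\kappa^\gamma}\Bigl(\frac pT\Bigr)^{\gamma/2}.
\]
The tail bound is Markov's inequality.

(ii) Lemma~\ref{LemVar} with $a_t=x_{tj}$ gives (\ref{SumMom}) with $\gamma'=2$ and $C_\nu=B^2R^2$. To obtain (\ref{Pred}), note that $\matX_T(\bhbeta_T-\bfbeta)$ is the orthogonal projection of $\bm\epsilon=(\epsilon_1,\dots,\epsilon_T)^\top$ onto the column space of $\matX_T$. If $\bm e_1,\dots,\bm e_p$ is an orthonormal basis of that space, then
\[
 \kappa\|\bhbeta_T-\bfbeta\|_2^2\le\MSPE_T=\frac1T\sum_{j=1}^p(\bm e_j^\top\bm\epsilon)^2,
\]
and $\EE(\bm e_j^\top\bm\epsilon)^2\le R^2$ by Lemma~\ref{LemVar}.

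(iii) Given the inputs and weights, the features are constants and, by independence, the law of the errors is unchanged. Hence (ii) applies with the same $R$. If $\kappa$ and $B$ are non-random, so are all the upper bounds, and they are preserved by integration over inputs and weights. \qed

\subsection{Proof of Theorem~\ref{ThNorm}}

We first approximate a weighted sum of errors by a sum of independent variables. The position of the blocks is chosen by the familiar device of averaging over all shifts of a grid.

\begin{lemma}
\label{LemBlock}
Assume (\ref{AssInn})--(\ref{AssDecay}). Let $b\in\N$ and $\bm a\in\R^T$, and put $a_t=0$ for $t\notin\{1,\dots,T\}$. There is a residue class $\calK\subset\Z$ modulo $b$ such that the variables
\[
 S_k=\sum_{t=k+1}^{k+b}a_t\epsilon_{t|k},\qquad k\in\calK,
\]
are independent and centered and satisfy
\[
 \EE\Bigl(\sum_ta_t\epsilon_t-\sum_{k\in\calK}S_k\Bigr)^2\le\frac{3R^2}b\,\|\bm a\|_2^2 .
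\]
\end{lemma}

\begin{proof}
For $k\in\Z$ let $w_k=\sum_{t>k}|a_t|\,r_{t-k}$, which bounds the effect of a restart at $k$ on the weighted sum. By the Cauchy--Schwarz inequality,
\[
 \sum_{k\in\Z}w_k^2\le R\sum_{k\in\Z}\sum_{t>k}a_t^2\,r_{t-k}\le R^2\|\bm a\|_2^2 .
\]
Thus one of the $b$ residue classes, say $\calK$, satisfies $\sum_{k\in\calK}w_k^2\le R^2\|\bm a\|_2^2/b$. From now on $k$ and $l$ range over $\calK$. The $S_k$ are centered functions of the disjoint blocks $\bm\xi_{k+1},\dots,\bm\xi_{k+b}$ and hence independent.

The difference to be estimated is $\sum_kD_k$, where $D_k=\sum_{t=k+1}^{k+b}a_t(\epsilon_t-\epsilon_{t|k})$, and only finitely many terms are non-zero. The variable $D_k$ is $\calF_{k+b}$-measurable, and $\|D_k\|_{L_2}\le w_k$ by (\ref{Restart}). In the identity
\[
 \sum_{l>k}D_l=\sum_{t>k+b}a_t\epsilon_t-\sum_{l>k}S_l
\]
the last sum is centered and independent of $\calF_{k+b}$. Therefore (\ref{Key}), applied at time $k+b$, gives
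\[
 \EE\Bigl(D_k\sum_{l>k}D_l\Bigr)=\sum_{t>k+b}a_t\,\EE(D_k\epsilon_t)\le w_kw_{k+b}.
\]
It follows that $\EE(\sum_kD_k)^2\le\sum_k(w_k^2+2w_kw_{k+b})\le3\sum_kw_k^2\le3R^2\|\bm a\|_2^2/b$.
\end{proof}

We use Lyapunov's theorem, \cite[Th.~27.3]{Billingsley1995}, in the following form. If, for each $T$, the $Z_{Tk}$ are finitely many independent centered variables with $\Var(\sum_kZ_{Tk})\to1$ and $\sum_k\EE|Z_{Tk}|^{2+\delta}\to0$ for some $\delta>0$, then $\sum_kZ_{Tk}\stackrel d\to\calN(0,1)$. The conditions on the weights in the next lemma are the customary ones, cf.\ \cite{PeligradUtev1997} and \cite[Th.~2.5]{KVW2016}.

\begin{lemma}
\label{LemCLT}
Assume (\ref{AssInn})--(\ref{AssMom}). If $\bm a=\bm a_T\in\R^T$ satisfies $\Var(\sum_ta_t\epsilon_t)=1$, $\|\bm a\|_2=O(1)$ and $\|\bm a\|_\infty\to0$, then $\sum_ta_t\epsilon_t\stackrel d\to\calN(0,1)$.
\end{lemma}

\begin{proof}
Let $q=2+\delta$. For all $k\le t$,
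\[
 \|\epsilon_{t|k}\|_{L_q}\le2\|H(\bm V_{t|k})-H(\bm0)\|_{L_q}\le2L_H\sup_i\|\bm\xi_i\|_{L_q}\sum_{j\ge0}c_j=:M<\infty .
\]
Each block sum of Lemma~\ref{LemBlock} has $b$ terms, so Jensen's inequality gives
\[
 \sum_{k\in\calK}\EE|S_k|^q\le M^qb^{q-1}\sum_t|a_t|^q\le M^qb^{q-1}\|\bm a\|_\infty^\delta\|\bm a\|_2^2 .
\]
Let $b=b_T\to\infty$ so slowly that the right-hand side tends to zero. By Lemma~\ref{LemBlock}, $\sum_ta_t\epsilon_t-\sum_kS_k\to0$ in $L_2$, and in particular $\Var(\sum_kS_k)\to1$. Lyapunov's theorem applies to $\sum_kS_k$, and the claim follows.
\end{proof}

It remains to choose the weights. Assertion (i) of the theorem is the case $a_t=(Tv_T^2)^{-1/2}$. For (ii), let $\bm u=\bm u_T\ne\bm0$ and, for large $T$, put $a_t=\bm u^\top\bm x_t/(T\bm u^\top\Gamma_T\bm u)^{1/2}$. Then $\sum_ta_t\epsilon_t=\bm u^\top\bm W_T/(\bm u^\top\Gamma_T\bm u)^{1/2}$ has variance one, and
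\[
 \|\bm a\|_2^2\le\frac{\lambda_{\max}(\matG_T)}{\lambda_{\min}(\Gamma_T)}=O(1),\qquad
 \|\bm a\|_\infty^2\le\frac{B^2p}{T\lambda_{\min}(\Gamma_T)}\to0 .
\]
So Lemma~\ref{LemCLT} applies.

By (\ref{Repr}), the first claim of (iii) is (ii) for the directions $\bm y=\matG_T^{-1}\bm u$. For the second claim put $\tilde{\bm y}=\Sigma_{\bm x}^{-1}\bm u$. Since $\lambda_{\min}(\Sigma_{\bm x})\ge\kappa/2$ for large $T$,
\[
 \|\tilde{\bm y}-\bm y\|_2=\|\Sigma_{\bm x}^{-1}(\matG_T-\Sigma_{\bm x})\bm y\|_2=o(\|\bm y\|_2).
\]
For large $T$ the eigenvalues of $\Gamma_T$ are bounded away from zero by (\ref{AssGamma}), and they are at most $R^2\lambda_{\max}(\matG_T)=O(1)$ by Lemma~\ref{LemVar}. Hence the ratio $\|\Gamma_T^{1/2}\tilde{\bm y}\|_2/\|\Gamma_T^{1/2}\bm y\|_2$ of the two normalizations tends to one. \qed

\subsection{Proof of Corollary~\ref{CorRidge}}

The normal equations give $\bhbeta_T^{(R)}-\bhbeta_T=-\lambda_T(T\matG_T+\lambda_T\mathbb I)^{-1}\bhbeta_T$. Thus, for every realization,
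\[
 \|\bhbeta_T^{(R)}-\bhbeta_T\|_2\le\frac{\lambda_T}{\kappa T}\,\|\bhbeta_T\|_2 ,
\]
and $\|\bhbeta_T\|_2=O_\PP(1)$ by (\ref{Pred}). If $\lambda_T=o_\PP(T)$, the difference is $o_\PP(1)$ and consistency follows from (\ref{Pred}). If $\lambda_T=o_\PP(\sqrt T)$, it is $o_\PP(T^{-1/2})$. This is negligible in Theorem~\ref{ThNorm}~(iii), because by (\ref{AssGamma}) the eigenvalues of both covariance matrices appearing there are bounded away from zero for large $T$. \qed

\end{document}
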